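\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mA}{\bm{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Error and a Sharp Threshold for\\ Approximate Integer Subspace Differential Privacy}
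\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer subspace differential privacy, introduced by Dharangutte, Gao, Gong and Yu, governs the release of an integer histogram with $d$ cells that must reproduce $k$ prescribed counts exactly. We determine how much noise its $(\eps,\delta)$ version requires. We use the $\ell_2$ distance, fix $\eps$, and let $L=\eps+\ln(1/\delta)$ tend to infinity with $L=d^{o(1)}$. Put $k_*=(L/\eps)^2\ln d/\ln(L/\eps)$. For $(\kappa+o(1))k_*$ uniformly random counting invariants with $\kappa<1$, we prove that the minimax mean squared error per cell is, with high probability,
\[
(1+o(1))\Bigl(1+\sqrt{1-\sqrt\kappa}\Bigr)^2\frac{L}{2\eps^2}.
\]
A recalibrated generalized Gaussian mechanism attains this value. For $\kappa>1$ the error jumps to zero: with high probability, publishing the confidential histogram satisfies the definition. For every family of $o(k_*)$ invariants, and for the margins of a square two-way table, the optimal error is $(2+o(1))L/\eps^2$. No family of at most $(1/2-\Omega(1))k_*$ invariants brings it below a quarter of that value. The lower bounds hold for all mechanisms, including biased, data-dependent and inefficient ones.
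\end{abstract}

\section{Introduction}\label{sec:intro}

{\bf Motivation.}
Statistical agencies often have to publish integer tables in which some totals, called \emph{invariants}, are exact. The state populations in the 2020 U.S.\ Census are the standard example \citep{abowd2022}. \citet{dggy2023} formalize this task as \emph{integer subspace differential privacy}. The definition compares two databases only when their invariants agree, and it lets both privacy parameters grow with the distance between them. The admissible noise vectors form a lattice, and the \emph{generalized Gaussian mechanism} draws its noise from a Gaussian distribution on that lattice.

With $d$ cells and $k$ invariants, their variance parameter is $2c_\A\ln(1/\delta)/\eps^2$, and their privacy proof takes $c_\A$ of order at least $(d-k)\ln(d-k)$. They suggest that the dependence on the dimension may come from the asymmetry of the lattice, and they give no lower bound. This leaves two questions. How far can the noise be reduced, by this mechanism or any other? And how does the answer depend on the invariants? An added invariant restricts the outputs, but it also removes pairs of databases from the privacy requirement.

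{\bf Our contribution.}
We answer both questions, including the leading constant, for random invariants, for all sufficiently small families, and for partition totals and table margins. We use the $\ell_2$ distance, as the generalized Gaussian mechanism does. The parameter $\eps$ is fixed, and $L=\eps+\ln(1/\delta)$ tends to infinity with $L=d^{o(1)}$. The results are stated in terms of
\begin{equation}\label{eq:phi}
r=\frac L\eps,\qquad k_*=\frac{r^2\ln d}{\ln r},\qquad
\varphi(\kappa)=\begin{cases}\frac12\bigl(1+\sqrt{1-\sqrt\kappa}\bigr)^2,&0\le\kappa<1,\\ 0,&\kappa\ge1,\end{cases}
\end{equation}
and are listed in Table~\ref{tab:results}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Invariants & Number & Optimal error\\
\midrule
Random, with high probability & $k/k_*\to\kappa<1$ & $\varphi(\kappa)+o(1)$\\
Random, with high probability & $\liminf k/k_*>1$ & $0$\\
Arbitrary & any & at most $2$\\
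Arbitrary & $k\le\kappa k_*$, $\kappa<1/2$ fixed & at least $\varphi(2\kappa)-o(1)$\\
Arbitrary & $k=o(k_*)$ & $2-o(1)$\\
One or two partitions & $k\le d^{1-\gamma}$, $\gamma>0$ fixed & $2-o(1)$\\
\bottomrule
\end{tabular}
\caption{Minimax mean squared error per cell, in units of $L/\eps^2$ (Theorems~\ref{thm:upper}, \ref{thm:random} and~\ref{thm:all}).}
\label{tab:results}
\end{table}

The main result is the curve for random invariants. As $k$ grows from $0$ to $k_*$, the optimal error falls continuously by a factor of four. At $k_*$ it drops to zero. The generalized Gaussian mechanism, with a variance that carries no factor of the dimension, is asymptotically optimal along the whole curve.

The threshold is low. If $\delta$ is inverse polynomial in $d$, then $k_*=\Theta(\ln^3d/\ln\ln d)$. For independent cells of polynomial size, so few invariants reveal almost nothing about a typical cell. They nevertheless make the exact release of every cell private according to the definition.

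The upper bounds are short calculations, and most of our work goes into the matching lower bound. Just above its minimum distance, a random lattice contains only a tiny fraction of the short integer vectors. A mechanism knows these vectors and can correlate its noise so as to hide only them. We show that this gains nothing at leading order. After conditioning on some cells, arbitrary noise is close to independent noise in Hamming distance on a large set of other cells. We then build a hypothesis test that tolerates this approximation, even on events of probability $\delta$.

{\bf Related work.}
The closest work is \citet{dggy2023}. It extends the real-valued subspace privacy of \citet{gao2022} using the metric privacy of \citet{chatz2013}. Other treatments of invariants include \citet{gong2020}, \citet{bailie2023} and \citet{cho2024}. These papers point out that invariants weaken a privacy guarantee by shrinking the set of databases being compared. \citet{cho2024} also calibrate Gaussian noise to the invariants and find the best mechanism within the $K$-norm class. We know of no earlier lower bound over all mechanisms for the approximate definition studied here, and of no earlier result locating its threshold.

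Without invariants, \citet{balle2018} give the exact calibration of Gaussian noise, and \citet{canonne2020} analyze the discrete Gaussian on $\Z^d$. Fingerprinting arguments give lower bounds for many counting queries that are tight up to constant factors \citep{steinke2016}. \citet{dong2021} prove Gaussian optimality with a sharp constant within a class of noise distributions. \citet{wei2026} prove it among all additive mechanisms as the dimension grows, for fixed $\eps$ and fixed small $\delta$. Their proof averages over rotations, so it needs privacy against every real shift in a Euclidean ball. We may use only shifts in a given sublattice of $\Z^d$, and Table~\ref{tab:results} shows that this changes the answer.

Several of our tools are borrowed. Gaussians on lattices are known to be sub-Gaussian \citep{banaszczyk1993,micciancio2012}. The reduction to data-independent noise by averaging follows \citet{bhaskara2012}. Conditioning on random coordinates to remove correlations, called pinning, is due to \citet{montanari2008} and \citet{raghavendra2012}. We combine it with the coupling of \citet{marton1986}; see \citet{austin2020} for related decompositions. Our entropy and first moment estimates for short lattice vectors follow classical arguments for coin weighing and adder channels \citep{erdos1963,dyachkov1981}. Our spread distributions are a variant of those of \citet{talagrand2010}.

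\section{Integer Subspace Privacy and Optimal Error}\label{sec:model}

A database is a histogram $x\in\N^d$, where $\N=\{0,1,\dots\}$. A family of counting invariants is a list $\A=(A_1,\dots,A_k)$ of subsets of $[d]$, with incidence matrix $\mA\in\{0,1\}^{k\times d}$. Two databases have the same invariants when their difference lies in the lattice
\[
\Lambda_\A=\{v\in\Z^d:\mA v=0\}.
\]
We write $\|\cdot\|$ for the $\ell_2$ norm and $\lambda_\A$ for the length of a shortest nonzero vector of $\Lambda_\A$, with $\lambda_\A=\infty$ if there is none. We do not require $\mA$ to have full rank.

\begin{definition}[\citealp{dggy2023}]\label{def:private}
Let $\eps>0$ and $0<\delta<1$. A randomized mechanism $M:\N^d\to\Z^d$ is \emph{$(\eps,\delta)$-private for $\A$} if $M(x)-x\in\Lambda_\A$ always, and
\begin{equation}\label{eq:private}
\Pr[M(x)\in E]\le e^{\eps\rho}\Pr[M(x')\in E]+\delta_\rho,\qquad
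\rho=\|x-x'\|,\quad \delta_\rho=\frac{e^{\eps\rho}-1}{e^\eps-1}\,\delta,
\end{equation}
for all events $E$ and all databases $x,x'$ with $x-x'\in\Lambda_\A$.
\end{definition}

Recall that $L=\eps+\ln(1/\delta)$ and $r=L/\eps$. With $C_\eps=1/(1-e^{-\eps})$, we have
\begin{equation}\label{eq:slack}
e^{\eps\rho-L}\le\delta_\rho\le C_\eps e^{\eps\rho-L}\qquad\text{for }\rho\ge1.
\end{equation}
In particular, \eqref{eq:private} imposes no condition at distances $\rho\ge r$. We measure accuracy by
\[
\err(M)=\sup_{x\in\N^d}\frac1d\,\E\|M(x)-x\|^2,\qquad
\opt(\A)=\inf\{\err(M): M\text{ is $(\eps,\delta)$-private for }\A\}.
\]

\begin{example}\label{ex:partitions}
State totals correspond to one partition of $[d]$. The row and column sums of a $\sqrt d\times\sqrt d$ table correspond to two partitions, with $k=2\sqrt d$.
\end{example}

\begin{example}\label{ex:random}
A \emph{random family} consists of $k$ independent uniformly random subsets of $[d]$. Equivalently, each cell carries $k$ random public binary attributes, and the number of people with each attribute is an invariant. The mechanism may depend on the realized family.
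\end{example}

All asymptotic statements refer to the regime
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \eps>0\text{ fixed},\qquad L\to\infty,\qquad L=d^{o(1)}.
\end{equation}
It includes $\delta=d^{-c}$ and $\delta=\exp(-\ln^c d)$ for every fixed $c>0$. ``With high probability'' means with probability $1-o(1)$. Entropies are in nats.

\section{Generalized Gaussian Mechanism and Its Optimality}\label{sec:results}

We first calibrate the mechanism to the lattice, and then state the matching lower bounds.

\subsection{Calibration to the minimum distance}

The generalized Gaussian mechanism is $M_\sigma(x)=x+Z$, where $\Pr[Z=z]\propto\exp(-\|z\|^2/2\sigma^2)$ for $z\in\Lambda_\A$. It is unbiased by symmetry.

\begin{theorem}[upper bound]\label{thm:upper}
Let $\A$ be any family, $\eps>0$ and $0<\delta<1$. If $\lambda_\A\ge r$, then $M(x)=x$ is $(\eps,\delta)$-private for $\A$. Otherwise $M_\sigma$ is $(\eps,\delta)$-private for $\A$ whenever $\sigma^2\ge\varphi(\lambda_\A^2/r^2)L/\eps^2$, and $\err(M_\sigma)\le\sigma^2$. In both cases
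\[
\opt(\A)\le\varphi(\lambda_\A^2/r^2)\,\frac L{\eps^2}\le\frac{2L}{\eps^2}.
\]
\end{theorem}

Thus no lattice forces a factor of the dimension. The next lemma bounds the minimum distance of a random family. Both proofs are in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:distance}
In regime \eqref{eq:regime}, fix $0<\beta<\liminf k/k_*$. A random family has $\lambda_\A^2>\beta r^2$ with high probability.
\end{lemma}

\subsection{The optimal error}

\begin{theorem}[random invariants]\label{thm:random}
In regime \eqref{eq:regime}, let $\A$ be a random family of $k$ invariants.
\begin{enumerate}
\item[(a)] If $k/k_*\to\kappa\in[0,1)$, then $\eps^2\opt(\A)/L\to\varphi(\kappa)$ in probability.
\item[(b)] If $\liminf k/k_*>1$, then with high probability $M(x)=x$ is $(\eps,\delta)$-private for $\A$, so $\opt(\A)=0$.
\end{enumerate}
\end{theorem}

Part (b) does not arise because the invariants already disclose the data. Suppose that $X$ has independent cells with values in $\{0,\dots,N\}$. Then
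\[
\frac1d\sum_{i=1}^d I(X_i;\mA X)\le\frac{I(X;\mA X)}d\le\frac{k\ln(Nd+1)}d .
\]
For $k=O(k_*)$ and $N=d^{O(1)}$, the right side is at most $d^{-1+o(1)}$.

A carefully chosen family can lower the threshold by at most a factor of two. The families of Example~\ref{ex:partitions} keep the full error even when $k$ is far above $k_*$.

\begin{theorem}[arbitrary invariants and margins]\label{thm:all}
In regime \eqref{eq:regime}, the following hold uniformly over the stated families.
\begin{enumerate}
\item[(a)] Fix $0\le\kappa<1/2$. Every family with $k\le\kappa k_*$ has $\opt(\A)\ge(\varphi(2\kappa)-o(1))L/\eps^2$. In particular, if $k=o(k_*)$, then $\opt(\A)=(2-o(1))L/\eps^2$.
\item[(b)] Fix $\gamma\in(0,1)$. If $\A$ consists of the parts of one or two partitions of $[d]$, and $k\le d^{1-\gamma}$, then $\opt(\A)=(2-o(1))L/\eps^2$.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

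Throughout this section we work in regime \eqref{eq:regime}. We fix constants $\beta\in(0,1)$ and $\eta\in(0,1/4)$, and put
\begin{equation}\label{eq:params}
n=\lfloor d^{1-\eta}\rfloor,\qquad m=nd^{-\eta/4},\qquad \ell=\lceil L^{9/8}\rceil .
\end{equation}

\subsection{Rich sets of cells}

A \emph{move} is a vector of $\Lambda_\A\cap\{-1,0,1\}^d$. Its \emph{weight} is the size of its support, which equals $\|v\|^2$. One short move forces noise only on its own support. To force noise on most cells, we need many moves that do not concentrate on any small set.

\begin{definition}\label{def:spread}
A distribution of vectors $v\in\{-1,0,1\}^d$ is \emph{$K$-spread} if
\[
\Pr\bigl[|\supp v\cap B|\ge j\bigr]\le Ke^{-j}
\]
for every $B\subseteq[d]$ with $|B|\le m$ and every integer $1\le j\le\ell$.
\end{definition}

\begin{definition}\label{def:rich}
A set $U\subseteq[d]$ of size $n$ is \emph{$(\beta,\eta)$-rich} if the following holds for every $\omega:U\to[0,\infty)$ with $\sum_i\omega_i\le n$. There are an integer $w\in[\eta\beta r^2/2,\ \beta r^2]$ and a $1$-spread distribution on moves $v$ that have weight $w$, are supported in $U$, and satisfy $\sum_{i\in\supp v}\omega_i\le(1+\eta)w$.
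\end{definition}

The numbers $\omega_i$ will be the normalized errors of a mechanism in the cells of $U$.

\begin{proposition}\label{prop:lower}
Consider a sequence of families for which a $1-o(1)$ fraction of the $n$-subsets of $[d]$ are $(\beta,\eta)$-rich. Every sequence of mechanisms $M:\N^d\to\Z^d$ satisfying \eqref{eq:private} has
\[
\err(M)\ge\Bigl(\frac{\varphi(\beta)}{(1+\eta)^3}-o(1)\Bigr)\frac L{\eps^2}.
\]
\end{proposition}

The proposition does not require the output to respect the invariants. It also extends to real-valued outputs, because rounding preserves \eqref{eq:private} and increases $\sqrt{\err(M)}$ by at most $1/2$.

\subsection{Pinning and a robust test}

Proposition~\ref{prop:lower} rests on two lemmas. All three statements are proved in Appendix~\ref{app:lower}. The first lemma compares arbitrary noise with conditionally independent noise.

\begin{lemma}[pinning]\label{lem:pinning}
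Let $Z$ be a random vector in $\Z^d$ with $\E\|Z\|^2=O(Ld)$. There is a distribution on pairs $(P,U)$ of disjoint subsets of $[d]$, with $U$ uniform among the $n$-subsets, such that with high probability $(P,U)$ has the following property. The vector $Z$ can be coupled with a vector $Y\in\Z^U$ so that
\begin{enumerate}
\item[(a)] given $Z_P$, the coordinates of $Y$ are independent, and $Y_i$ has the conditional law of $Z_i$;
\item[(b)] the expected Hamming distance between $Z_U$ and $Y$ is at most $nd^{-\eta/3}$.
\end{enumerate}
\end{lemma}

The laws of $Z_U$ and $Y$ can still be at total variation distance close to one, while privacy concerns events of probability $e^{-\Theta(L)}$. So we cannot replace one vector by the other. The second lemma gives tests that work on a whole Hamming ball around $Y$. Their false positive rate, averaged over the move, is small at every input.

\begin{lemma}[robust test]\label{lem:test}
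Fix $K\ge1$ and $s,\Delta>0$ with $s+\Delta>\sqrt2$. Let $w=\Theta(L^2)$ and $V=\Theta(L^3)$ satisfy $w/\sqrt{VL}\to\Delta$. Let $Y\in\Z^U$ have independent coordinates. Independently, let $v$ have a $K$-spread distribution on vectors in $\{-1,0,1\}^U$ that have weight $w$ and satisfy $\sum_{i\in\supp v}\E Y_i^2\le V$. Then there are functions $f_v:\Z^U\to[0,1]$ such that
\begin{enumerate}
\item[(a)] $\E_vf_v(y)\le e^{-L}$ for every $y\in\Z^U$;
\item[(b)] with probability $1-o(1)$ over $Y$, every $y\in\Z^U$ within Hamming distance $m/2$ of $Y$ satisfies $\E_vf_v(y+v)\ge e^{-s^2L/2}$.
\end{enumerate}
The $o(1)$ is uniform over the laws of $Y$ and $v$.
\end{lemma}

These exponents are the ones for testing a standard Gaussian against its shift by $\Delta\sqrt L$. This is why the lower bound meets Theorem~\ref{thm:upper}.

\subsection{Counting invariants with rich sets}

The last ingredient is proved in Appendix~\ref{app:rich}.

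\begin{lemma}\label{lem:rich}
Fix $\kappa\ge0$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $k\le(\kappa+o(1))k_*$ and $\kappa<(1-3\eta)\beta$, then each fixed $n$-subset is $(\beta,\eta)$-rich for a random family with high probability.
\item[(b)] If $k\le\kappa k_*$ and $2\kappa<(1-3\eta)\beta$, then for large $d$ every $n$-subset is $(\beta,\eta)$-rich for every family.
\item[(c)] If $\A$ consists of the parts of one or two partitions, $k\le d^{1-\gamma}$ and $\eta\le\gamma/2$, then for large $d$ every $n$-subset is $(\beta,\eta)$-rich.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:random} and~\ref{thm:all}]
Theorem~\ref{thm:upper} and Lemma~\ref{lem:distance} give Theorem~\ref{thm:random}(b). They also give the upper bound in Theorem~\ref{thm:random}(a), since $\varphi$ is nonincreasing and is continuous on $[0,1)$. For $\kappa=0$, Theorem~\ref{thm:upper} alone suffices.

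For the lower bound, fix $\beta\in(\kappa,1)$ and then a sufficiently small $\eta$. By Lemma~\ref{lem:rich}(a), the expected fraction of $n$-subsets that are not rich is some $q_d=o(1)$. With high probability this fraction is at most $\sqrt{q_d}$. Proposition~\ref{prop:lower} applies to every sequence of such families, so it applies uniformly to them. Now let $\eta\to0$ and then $\beta\downarrow\kappa$.

Theorem~\ref{thm:all}(a) follows in the same way from Lemma~\ref{lem:rich}(b), with $\beta\downarrow2\kappa$. For $k=o(k_*)$, let $\kappa\downarrow0$ as well. Theorem~\ref{thm:all}(b) follows from Lemma~\ref{lem:rich}(c), with $\beta\downarrow0$. The matching upper bounds come from Theorem~\ref{thm:upper}.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

The variance parameter of the generalized Gaussian mechanism can always be taken to be $2L/\eps^2$. In regime \eqref{eq:regime}, no mechanism improves on this at leading order for a fixed number of totals or for the margins of a square table. For random invariants the answer follows the minimum distance of the lattice, and the definition stops protecting anything once that distance reaches $r$. A curator who reports an $(\eps,\delta)$ guarantee of this kind should therefore also report how close together databases with the same invariants can be.

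Several questions remain. The least number of invariants that makes the exact release private lies between $(1/2-o(1))k_*$ and $(1+o(1))k_*$. We do not close this gap, which parallels the gap between entropy bounds and random constructions for adder channel codes \citep{dyachkov1981}. We do not treat the critical window $k=(1+o(1))k_*$. Our lower bounds are asymptotic and concern the worst case over all of $\N^d$, so a bounded population may allow less noise. The upper bounds carry over to the $\ell_1$ distance, but the lower bounds are proved only for $\ell_2$. Finally, we do not address the cost of sampling the Gaussian at the smaller variance.

\appendix

\section{Proofs for the Gaussian Mechanism}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:slack}, inequality \eqref{eq:private} holds automatically when $\rho\ge r$. This proves the first claim. Assume now that $\lambda_\A<r$.

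For $t$ in the span of $\Lambda_\A$, completing the square gives
\[
\E e^{\langle t,Z\rangle}
=e^{\sigma^2\|t\|^2/2}\,
\frac{\sum_{z\in\Lambda_\A}e^{-\|z-\sigma^2t\|^2/2\sigma^2}}{\sum_{z\in\Lambda_\A}e^{-\|z\|^2/2\sigma^2}}
\le e^{\sigma^2\|t\|^2/2}.
\]
The inequality follows from Poisson summation, since the Fourier transform of a Gaussian is positive. By projection, the bound holds for all $t\in\R^d$. Hence $\E Z_i^2\le\sigma^2$ for each $i$, and $\Pr[\langle Z,v\rangle>u\sigma\|v\|]\le e^{-u^2/2}$ for $u\ge0$.

Let $v=x-x'\in\Lambda_\A$ have length $\rho\in[\lambda_\A,r)$. At the output $x+z$, the log likelihood ratio of $M_\sigma(x)$ to $M_\sigma(x')$ is $(2\langle z,v\rangle+\rho^2)/2\sigma^2$. It exceeds $\eps\rho$ exactly when
\[
\frac{\langle z,v\rangle}{\sigma\rho}>u(\sigma):=\eps\sigma-\frac\rho{2\sigma}.
\]
The function $u$ is increasing. Put
\[
\sigma_\rho=\frac{\sqrt{2L}+\sqrt{2(L-\eps\rho)}}{2\eps}.
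\]
Then $u(\sigma_\rho)=\sqrt{2(L-\eps\rho)}$ and $\sigma_\rho^2=\varphi(\rho^2/r^2)L/\eps^2\le\sigma^2$. So under $M_\sigma(x)$, the log likelihood ratio exceeds $\eps\rho$ with probability at most $e^{\eps\rho-L}\le\delta_\rho$. This proves \eqref{eq:private}.
\end{proof}

Here and in Appendix~\ref{app:rich}, let $p_j=2^{-j}\binom j{\lfloor j/2\rfloor}$ be the largest atom of the binomial distribution with parameters $j$ and $1/2$. For $j\ge1$ we use the standard facts
\begin{equation}\label{eq:binomial}
\frac1{2\sqrt j}\le p_j\le\frac1{\sqrt{j+1}},\qquad
\frac{p_{j-1}}{p_j}=\begin{cases}1,&j\text{ even},\\ 1+1/j,&j\text{ odd}.\end{cases}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
Put $w=\beta r^2$. A nonzero integer vector $v$ with $\|v\|^2\le w$ has support size $j\in[1,w]$, and there are at most $(2d\sqrt w)^j=d^{(1+o(1))j}$ such vectors for each $j$.

By \citet{erdos1945}, a uniformly random subset of $j$ nonzero real numbers has any given sum with probability at most $p_j$. Thus $\Pr[\mA v=0]\le(j+1)^{-k/2}$. Concavity gives $\ln(j+1)\ge(j/w)\ln(w+1)$. By the hypothesis on $k$, there is a constant $c>0$ with $k\ln(w+1)/(2w)\ge(1+2c)\ln d$ for large $d$. The union bound is therefore at most $\sum_{j\ge1}d^{-cj}=o(1)$.
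\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

An integer random variable $X$ satisfies
\begin{equation}\label{eq:entropy}
H(X)\le\tfrac12\ln\bigl(2\pi e(\Var X+\tfrac1{12})\bigr).
\end{equation}
To see this, add an independent uniform variable on $[0,1]$ and use the fact that Gaussians maximize differential entropy at a given variance.

\subsection{Pinning}

\begin{proof}[Proof of Lemma~\ref{lem:pinning}]
Let $\pi$ be a uniformly random permutation of $[d]$, independent of $Z$, and put
\[
h_t=H\bigl(Z_{\pi(t)}\mid\pi,Z_{\pi(1)},\dots,Z_{\pi(t-1)}\bigr).
\]
By the symmetry of $\pi$, we have $H(Z_{\pi(t)}\mid\pi,Z_{\pi(1)},\dots,Z_{\pi(j)})=h_{j+1}$ for all $j<t$. Hence $h_t$ is nonincreasing. It is nonnegative, and $h_1=O(\ln L)$ by \eqref{eq:entropy}.

Let $b=\lfloor d/n\rfloor$. Some $q\in\{0,\dots,b-1\}$ has $h_{qn+1}-h_{qn+n}\le h_1/b$. Set
\[
P=\pi(\{1,\dots,qn\}),\qquad U=\pi(\{qn+1,\dots,qn+n\}).
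\]
The index $q$ is not random, so $U$ is uniform. For $qn<t\le qn+n$,
\[
I\bigl(Z_{\pi(t)};Z_{\pi(qn+1)},\dots,Z_{\pi(t-1)}\mid\pi,Z_P\bigr)=h_{qn+1}-h_t\le h_1/b.
\]

Given $\pi$ and $Z_P$, generate the pairs $(Z_{\pi(t)},Y_{\pi(t)})$ in this order. At step $t$, use a maximal coupling of two laws of $Z_{\pi(t)}$: its law given $Z_P$ and the earlier coordinates of $Z_U$, and its law given $Z_P$ alone. Then $Z_U$ has the correct conditional law, and (a) holds.

By Pinsker's and Jensen's inequalities, each pair disagrees with probability at most $\sqrt{h_1/(2b)}\le d^{-\eta/2+o(1)}$, on average over $\pi$. Markov's inequality shows that (b) holds for a $1-o(1)$ fraction of the permutations.
\end{proof}

\subsection{The robust test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We treat an arbitrary sequence of laws satisfying the hypotheses, which gives the stated uniformity. Since $s+\Delta>\sqrt2$, we can fix $s_0\in(0,s)$, $\xi\in(0,1)$ and $t$ with
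\begin{equation}\label{eq:constants}
\sqrt2+\xi<t<s_0+(1-\xi)\Delta-\xi .
\end{equation}
Let $\tau=L^{3/4}$ and $\psi(y)=\max(-\tau,\min(y,\tau))$. Put $V_v=\sum_{i\in\supp v}\Var\psi(Y_i)$, which is at most $V$. With an independent standard Gaussian $g$, define
\[
T(y,v,g)=\frac1{\sqrt{VL}}\Bigl(\sum_{i\in U}v_i\bigl(\psi(y_i)-\E\psi(Y_i)\bigr)+\sqrt{V-V_v}\;g\Bigr).
\]

\emph{Step 1: Gaussian tails for a typical $Y$.} We claim that for each fixed $u>0$,
\begin{equation}\label{eq:tails}
\frac1L\ln\Pr_{v,g}[T(Y,v,g)\ge u]\longrightarrow-\frac{u^2}2\qquad\text{in probability over }Y.
\end{equation}
Fix $\theta\in\R$ and put $a=\theta\sqrt{L/V}=O(1/L)$. The variables $X_i=\psi(Y_i)-\E\psi(Y_i)$ are centered and bounded by $2\tau$, and $a\tau\to0$. A Taylor expansion gives
\begin{equation}\label{eq:taylor}
\ln\E e^{a'X_i}=(1+o(1))\,\tfrac12(a')^2\Var X_i\qquad\text{uniformly in $i$ and in }|a'|\le2|a|.
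\end{equation}
Consequently, uniformly in $v$ and $Y$,
\[
\E_ge^{\theta LT(Y,v,g)}=e^{\theta^2L/2+o(L)}R_v,\qquad
R_v=\prod_{i\in\supp v}\frac{e^{av_iX_i}}{\E e^{av_iX_i}} .
\]
Each factor of $R_v$ has mean one. It is at most $e^{2|a|\tau}$, because its denominator is at least one. If the supports of $v$ and $v'$ share $j$ cells, independence gives $\E_YR_vR_{v'}\le e^{2|a|\tau j}$. For every pair we also have $\E_YR_vR_{v'}\le e^{O(L)}$, by Cauchy--Schwarz and \eqref{eq:taylor}.

Since $w\le m$ for large $d$, Definition~\ref{def:spread} applies with $B=\supp v'$. Use the first bound when $j<\ell$ and the second when $j\ge\ell$. This gives
\[
\E_Y(\E_vR_v)^2\le1+K\sum_{j\ge1}\bigl(e^{2|a|\tau j}-1\bigr)e^{-j}+Ke^{O(L)-\ell}=1+o(1).
\]
As $\E_Y\E_vR_v=1$, it follows that $\E_vR_v\to1$ in probability. Hence
\[
\frac1L\ln\E_{v,g}e^{\theta LT(Y,v,g)}\longrightarrow\frac{\theta^2}2\qquad\text{in probability}.
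\]

Place the vectors $Y$ for all $d$ on one probability space. Every subsequence has a further subsequence along which, almost surely, this convergence holds for all rational $\theta$. By convexity it then holds for all real $\theta$. The G\"artner--Ellis theorem \citep[Theorem~2.3.6]{dembo1998} says that if $L^{-1}\ln\E e^{\theta LT}\to\theta^2/2$ for all real $\theta$, then $L^{-1}\ln\Pr[T\ge u]\to-u^2/2$ for all $u>0$. So \eqref{eq:tails} holds almost surely along the further subsequence, which proves the claim.

\emph{Step 2: clipping is rare.} Call $v$ \emph{clipped} if at least $\xi w$ cells of its support have $|Y_i|>\tau-1$. For fixed $v$, the expected number of such cells is at most $V/(\tau-1)^2=O(L^{3/2})=o(w)$. By Hoeffding's inequality, $v$ is clipped with probability at most $e^{-\xi^2w/2}$ for large $d$. Since $\ell=o(w)$, Markov's inequality gives $\Pr_v[v\text{ is clipped}]\le e^{-\ell}$ with high probability over $Y$.

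Together with \eqref{eq:constants} and \eqref{eq:tails}, this shows that with high probability $Y$ satisfies
\begin{equation}\label{eq:typical}
\begin{gathered}
\Pr_{v,g}[T(Y,v,g)\ge t-\xi]\le\tfrac12e^{-L},\qquad
\Pr_{v,g}[T(Y,v,g)\ge s_0]\ge2e^{-s^2L/2},\\
\Pr_v[v\text{ is clipped}]\le e^{-\ell}.
\end{gathered}
\end{equation}

\emph{Step 3: stability.} Suppose that $y$ and $y'$ differ on a set $B$ of at most $m$ cells. Except with probability $Ke^{-\ell}$, the support of $v$ contains fewer than $\ell$ cells of $B$. For such $v$ and all $g$, both
\[
|T(y,v,g)-T(y',v,g)|\quad\text{and}\quad|T(y+v,v,g)-T(y'+v,v,g)|
\]
are at most $2\tau\ell/\sqrt{VL}=O(L^{-1/8})$. This is less than $\xi$ for large $d$.

\emph{Step 4: the tests.} Define
\[
G=\Bigl\{y\in\Z^U:\Pr_{v,g}[T(y,v,g)\ge t]\le e^{-L}\Bigr\},\qquad
f_v(y)=\one[y\in G]\,\Pr_g[T(y,v,g)\ge t].
\]
Property (a) holds by the definition of $G$.

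For (b), let $Y$ satisfy \eqref{eq:typical}. By Step 3, every fixed $y'$ within Hamming distance $m$ of $Y$ has
\[
\Pr_{v,g}[T(y',v,g)\ge t]\le\tfrac12e^{-L}+Ke^{-\ell}\le e^{-L},
\]
so $y'\in G$. Let $y$ be within distance $m/2$ of $Y$. Since $w\le m/2$ for large $d$, we have $y+v\in G$ for every $v$.

The quantity $v_i(\psi(Y_i+v_i)-\psi(Y_i))$ is always nonnegative. It equals one if $i\in\supp v$ and $|Y_i|\le\tau-1$. Therefore, outside a set of vectors $v$ of probability at most $(K+1)e^{-\ell}$,
\[
T(y+v,v,g)\ge T(Y+v,v,g)-\xi\ge T(Y,v,g)+\frac{(1-\xi)w}{\sqrt{VL}}-\xi .
\]
By \eqref{eq:constants}, for large $d$ the right side is at least $t$ whenever $T(Y,v,g)\ge s_0$. Hence
\[
\E_vf_v(y+v)\ge2e^{-s^2L/2}-(K+1)e^{-\ell}\ge e^{-s^2L/2}.\qedhere
\]
\end{proof}

\subsection{From rich sets to error}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose the conclusion fails. Then along a subsequence $\err(M)\le\sigma^2:=cL/\eps^2$, where $c>0$ is a constant with $\bar c:=(1+\eta)^3c<\varphi(\beta)$.

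\emph{Step 1: averaging over the data.} Let $N=\lceil de^L\rceil$, let $X$ be uniform on $\{1,\dots,N\}^d$, and put $Z=M(X)-X$. Then $\E\|Z\|^2\le\sigma^2d$.

Let $v$ be a move of weight $w\ge1$, so that $X+v\in\N^d$, and let $F:\Z^d\to[0,1]$. Apply \eqref{eq:private} to the level sets of $F(\cdot-X)$ and use \eqref{eq:slack}. This gives
\[
\E F(M(X+v)-X)\le e^{\eps\sqrt w}\bigl(\E F(Z)+C_\eps e^{-L}\bigr).
\]
The total variation distance between $X+v$ and $X$ is at most $d/N\le e^{-L}$. The same bound then holds between $M(X+v)-X$ and $Z+v$. Therefore
\begin{equation}\label{eq:additive}
\E F(Z+v)\le e^{\eps\sqrt w}\bigl(\E F(Z)+(C_\eps+1)e^{-L}\bigr).
\end{equation}

\emph{Step 2: choosing the cells and the moves.} Draw $(P,U)$ from Lemma~\ref{lem:pinning}. With high probability the coupling exists and $U$ is rich. By Markov's inequality, $\sum_{i\in U}\E Z_i^2\le(1+\eta)\sigma^2n$ with probability at least $\eta/(1+\eta)$. Fix a pair with all three properties, and let $Y$ be the coupled vector.

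Apply Definition~\ref{def:rich} with $\omega_i=\E Z_i^2/((1+\eta)\sigma^2)$. We obtain a weight $w=\Theta(L^2)$ and a $1$-spread distribution $\cV$ on moves of weight $w$ in $U$. Each of these moves satisfies $\sum_{i\in\supp v}\E Z_i^2\le(1+\eta)^2\sigma^2w$.

Put $V=(1+\eta)^3\sigma^2w=\Theta(L^3)$. For each possible value $p$ of $Z_P$, let
\[
\cS_p=\Bigl\{v:\sum_{i\in\supp v}\E[Z_i^2\mid Z_P=p]\le V\Bigr\}.
\]
Each move in the support of $\cV$ lies in $\cS_{Z_P}$ with probability at least $\eta/(1+\eta)\ge\eta/2$. Call $p$ \emph{good} if $\cV(\cS_p)\ge\eta/4$. Then $Z_P$ is good with probability at least $\eta/4$. For good $p$, the distribution $\cV$ conditioned on $\cS_p$ is $(4/\eta)$-spread.

\emph{Step 3: choosing the exponents.} Pass to a subsequence with $\sqrt w/r\to\alpha\in(0,\sqrt\beta\,]$. Then $w/\sqrt{VL}\to\Delta:=\alpha/\sqrt{\bar c}$. Since $\bar c<\varphi(\beta)\le\varphi(\alpha^2)$,
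\[
\Delta>\frac{\sqrt2\,\alpha}{1+\sqrt{1-\alpha}}=\sqrt2-\sqrt{2(1-\alpha)}.
\]
We can therefore fix $s>0$ with $s^2/2<1-\alpha$ and $s+\Delta>\sqrt2$.

\emph{Step 4: the contradiction.} For each good $p$, apply Lemma~\ref{lem:test} to the law of $Y$ given $Z_P=p$ and to $\cV$ conditioned on $\cS_p$. Call the resulting functions $f_v^p$. Define $F_v(z)=f_v^{z_P}(z_U)$ if $z_P$ is good and $v\in\cS_{z_P}$, and $F_v(z)=0$ otherwise. Property (a) of that lemma gives
\[
\E_{v\sim\cV}F_v(z)\le e^{-L}\qquad\text{for every }z.
\]

By Lemma~\ref{lem:pinning}(b), the Hamming distance between $Z_U$ and $Y$ exceeds $m/2$ with probability at most $2d^{-\eta/12}$. So with probability at least $\eta/4-o(1)$, three events occur together: $Z_P$ is good, $Y$ has property (b) of Lemma~\ref{lem:test}, and this distance is at most $m/2$. The moves vanish on $P$, so $(Z+v)_P=Z_P$. For $v\sim\cV$ independent of $Z$, we conclude that
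\[
\E F_v(Z+v)\ge\Bigl(\frac\eta4-o(1)\Bigr)\frac\eta4\,e^{-s^2L/2}.
\]
On the other hand, averaging \eqref{eq:additive} over $v\sim\cV$ gives
\[
\E F_v(Z+v)\le(C_\eps+2)e^{\eps\sqrt w-L}=e^{-(1-\alpha+o(1))L}.
\]
The two bounds are incompatible for large $d$, because $s^2/2<1-\alpha$.
\end{proof}

\section{Proofs for Rich Sets}\label{app:rich}

We repeatedly use $r=d^{o(1)}$ and $\ell=o(r^2)$, and we take $d$ large throughout.

\subsection{Random invariants}

\begin{proof}[Proof of Lemma~\ref{lem:rich}(a)]
Fix $U$, and let $w$ be the largest even integer not exceeding $\beta r^2$. A \emph{candidate} is a vector supported in $U$ with $w/2$ entries equal to $1$, $w/2$ entries equal to $-1$, and all other entries zero. Each candidate lies in $\Lambda_\A$ with probability $p_w^k$. Let $\cK$ be the set of candidates that lie in $\Lambda_\A$, and let $\mu=\E|\cK|$.

\emph{Step 1: pairs of candidates.} Suppose that the supports of two candidates $v,v'$ share $j$ cells. Given the entries of a row of $\mA$ on $\supp v$, its inner product with $v'$ is a shifted binomial variable with $w-j$ trials. Hence
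\begin{equation}\label{eq:pairs}
\Pr[v'\in\cK\mid v\in\cK]\le p_w^kQ_j,\qquad Q_j=(p_{w-j}/p_w)^k.
\end{equation}
By \eqref{eq:binomial}, $Q_0=Q_1=1$. Let $\pi_j$ be the fraction of candidates that share exactly $j$ cells with a given candidate. Then $\pi_j\le(w^2/n)^j$.

If $j\le(1-\eta)w$, then \eqref{eq:binomial} gives $Q_j\le e^{kj/(\eta w)}$. Since $k/w=O(\ln d/\ln r)=o(\ln d)$, we obtain
\[
\pi_jQ_j\le\chi^j,\qquad\text{where }\chi=\frac{w^2}n\,e^{k/(\eta w)}=\frac{d^{o(1)}}n .
\]
If $j>(1-\eta)w$, then $\pi_j\le d^{-(1-\eta-o(1))(1-\eta)w}\le d^{-(1-2\eta)w}$, while
\[
\ln Q_j\le k\ln(2\sqrt w)\le(\kappa/\beta+o(1))\,w\ln d\le(1-3\eta)\,w\ln d .
\]
So $\pi_jQ_j\le d^{-\eta w}$ in this range. Since $\chi\ge1/d$ and $\ell=o(w)$, the two ranges together give
\begin{equation}\label{eq:overlap}
\sum_{i\ge j}\pi_iQ_i\le2\chi^j+wd^{-\eta w}\le3\chi^j\qquad\text{for }1\le j\le\ell .
\end{equation}

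\emph{Step 2: removing heavy cells.} For $J\subseteq U$, let $D_J$ be the number of $v\in\cK$ with $J\subseteq\supp v$, and write $D_i=D_{\{i\}}$. By symmetry, $\E D_i=\mu w/n$. By \eqref{eq:pairs}, pairs that share at most one cell contribute nonpositive covariance. Hence \eqref{eq:overlap} with $j=2$ yields
\[
\Var|\cK|\le3\chi^2\mu^2,\qquad\sum_{i\in U}\Var D_i\le3w\chi^2\mu^2 .
\]
The first bound gives $|\cK|=(1+o(1))\mu$ with high probability. The second gives
\[
\E\sum_{i\in U}|D_i-\mu w/n|\le\sqrt{3nw}\,\chi\mu=o(\mu).
\]
Call $i$ \emph{heavy} if $D_i>(1+\eta/4)\mu w/n$. A heavy cell has $D_i\le(1+4/\eta)|D_i-\mu w/n|$. So the expected number of $v\in\cK$ whose support contains a heavy cell is $o(\mu)$.

\emph{Step 3: removing crowded sets.} Call $J$ \emph{crowded} if $1\le|J|\le\ell$ and $D_J>\mu(d^{\eta/8}/n)^{|J|}$. Fix a candidate $v$ and a set $J\subseteq\supp v$ of size $j\in[1,\ell]$. By \eqref{eq:pairs} and \eqref{eq:overlap}, $\E[D_J\mid v\in\cK]\le3\mu\chi^j$. Given $v\in\cK$, Markov's inequality and a union bound show that $\supp v$ contains a crowded set with probability at most
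\[
3\sum_{j=1}^\ell\bigl(w\chi nd^{-\eta/8}\bigr)^j=o(1).
\]
Let $\cK'$ consist of the vectors of $\cK$ whose supports contain no heavy cell and no crowded set. With high probability $|\cK'|\ge(1-\eta/4)\mu$. We show that $U$ is rich on this event, which does not depend on $\omega$.

\emph{Step 4: the distribution.} Let $\omega\ge0$ satisfy $\sum_i\omega_i\le n$. Then
\[
\sum_{v\in\cK'}\ \sum_{i\in\supp v}\omega_i\le\sum_{i\text{ not heavy}}\omega_iD_i\le(1+\eta/4)\mu w .
\]
So at most $\mu(1+\eta/4)/(1+\eta)\le(1-\eta/2)\mu$ vectors of $\cK'$ have $\sum_{i\in\supp v}\omega_i>(1+\eta)w$. Choose $v$ uniformly among the others, of which there are at least $\eta\mu/4$. For $|B|\le m$ and $1\le j\le\ell$, a union bound over the $j$-subsets of $B\cap U$ that are not crowded gives
\[
\Pr\bigl[|\supp v\cap B|\ge j\bigr]\le\frac4\eta\Bigl(\frac{md^{\eta/8}}n\Bigr)^j=\frac4\eta\,d^{-\eta j/8}\le e^{-j}.\qedhere
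\]
\end{proof}

\subsection{Arbitrary invariants and partitions}

In both remaining parts, fix $U$ and $\omega$, and let $U'=\{i\in U:\omega_i\le1+\eta\}$. Markov's inequality gives $|U'|\ge\eta n/2$. Every move supported in $U'$ meets the condition on $\omega$ in Definition~\ref{def:rich}.

\begin{proof}[Proof of Lemma~\ref{lem:rich}(b)]
Let $h=\lfloor\beta r^2/2\rfloor$, and let $S$ be a uniformly random $h$-subset of $U'$. Then
\[
H(S)\ge h\ln(|U'|/h)\ge(1-\eta-o(1))\,h\ln d .
\]
Each coordinate of $\mA\one_S$ is hypergeometric, with variance at most $h/4$. By \eqref{eq:entropy},
\[
H(\mA\one_S)\le(1+o(1))\,k\ln r\le(\kappa+o(1))\,r^2\ln d\le(1-3\eta)\,h\ln d .
\]
Let $S'$ be a conditionally independent copy of $S$ given $\mA\one_S$. Then $S'$ is also uniform, and $v=\one_S-\one_{S'}$ is a move. Moreover,
\[
H(S\mid S')=H(S\mid\mA\one_S)\ge(2\eta-o(1))\,h\ln d .
\]
Given $S'$, we can describe $S$ by listing $S\cap S'$ and then $S\setminus S'$. Hence
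\[
H(S\mid S')\le h\ln2+\E|S\setminus S'|\,\ln d,
\]
and so $\E|S\setminus S'|\ge(2\eta-o(1))h$. Since $|S\setminus S'|\le h$, it is at least $\eta h$ with probability at least $\eta/2$. Thus some integer $u\in[\eta h,h]$ has $\Pr[|S\setminus S'|=u]\ge\eta/(2h)$.

Condition on this event. The weight of $v$ is then $2u\in[\eta\beta r^2/2,\beta r^2]$. If $|\supp v\cap B|\ge j$, then $S$ or $S'$ contains at least $j/2$ cells of $B$. For $|B|\le m$ and $j\ge1$, the conditional probability of this is at most
\[
\frac{2h}\eta\cdot2\Bigl(\frac{hm}{|U'|}\Bigr)^{j/2}\le\frac{4h}\eta\Bigl(\frac{2h}\eta\,d^{-\eta/4}\Bigr)^{j/2}\le e^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rich}(c)]
If there is only one partition, add the partition $\{[d]\}$, which does not change the lattice. Form a bipartite multigraph whose vertices are the parts and whose edges are the cells. It has at most $k+1$ vertices. Alternating signs along a cycle give a move, where two parallel edges count as a cycle of length two.

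Put $q=\lceil3/\gamma\rceil$. We claim that any set of at least $\eta n/4$ edges contains a cycle of length at most $2q$. Since $\eta\le\gamma/2$, such a set has at least $d^{\gamma/3}+1$ edges per vertex. So it contains a subgraph of minimum degree at least $d^{\gamma/3}+1$. If that subgraph had no cycle of length at most $2q$, a breadth-first search to depth $q$ would find at least $d^{q\gamma/3}\ge d>k+1$ vertices. This proves the claim.

Remove such cycles from $U'$ until fewer than $\eta n/4$ edges remain. This produces at least $\eta n/(8q)$ edge-disjoint cycles. Some $N\ge\eta n/(8q^2)$ of them have a common length $e_0\le2q$. Let $v$ be the sum of the moves of $\lfloor\beta r^2/e_0\rfloor$ of these $N$ cycles, chosen uniformly without replacement. Then $v$ is a move of a fixed weight in $[\beta r^2-2q,\beta r^2]$.

A set $B$ with $|B|\le m$ meets at most $m$ of the cycles. The event $|\supp v\cap B|\ge j$ requires at least $j/(2q)$ of those cycles to be chosen. Its probability is therefore at most
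\[
\Bigl(\frac{r^2m}N\Bigr)^{j/(2q)}\le\Bigl(\frac{8q^2r^2}\eta\,d^{-\eta/4}\Bigr)^{j/(2q)}\le e^{-j}.\qedhere
\]
\end{proof}

\end{document}
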